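\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\algname}{Stack-UCBVI}
\newcommand{\myleq}[1]{\stackrel{\text{(#1)}}{\le}}
\allowdisplaybreaks

\title{The Minimax Regret of Hierarchical Reinforcement Learning\\ on Every Task Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
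Hierarchical Reinforcement Learning (HRL) is expected to pay off when a long task is assembled from a few reusable subtasks. The available regret analyses, however, treat two levels and give sufficient conditions for a gain. We determine the minimax regret of every hierarchy, of any depth and possibly recursive, when the policies of all levels are learned from scratch. Suppose that subtask $m$ has $S_m\ge4$ states and $A_m\ge2$ primitive actions, and that values lie in $[0,1]$. After a polynomial burn-in, the minimax regret over $K$ episodes is $\sqrt{K\sum_m S_mA_mw_m}$, up to one logarithmic factor. The \emph{width} $w_m$ is the Strahler number of the calls leading to $m$, capped at each subtask by its number of exits. The same rate is attainable without being told the hierarchy in advance. The width also governs computation: our algorithm for a given hierarchy is polynomial at bounded width, and exponential time in the width is necessary under the randomized Exponential Time Hypothesis. Comparing with the flat problem, we obtain the advantage of each hierarchy, which ranges from none to exponential in the depth.
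\end{abstract}

\section{Introduction}
Hierarchical Reinforcement Learning (HRL) decomposes a task into subtasks that call one another like the procedures of a program \citep{parr1997,sutton1999,dietterich2000}. A warehouse robot, for instance, fills an order by fetching several items, fetches an item by making several trips, and makes a trip by crossing several aisles. A \emph{flat} learner treats each occurrence of a subtask as a new problem, and the number of occurrences can be exponential in the depth. A \emph{hierarchical} learner can pool their data. Yet it cannot simply learn one policy per subtask, because the best way to leave a subtask depends on all the pending callers, whose policies are being learned as well.

The first regret bounds for HRL assume pre-trained options \citep{fruit2017}. \citet{drappo2024} ask when HRL is preferable to flat RL if the policies of both levels are unknown, and give a sufficient condition that involves concentrability coefficients and an assumption that locally optimal option policies are globally optimal. Other sufficient conditions rely on repeated sub-MDPs \citep{wen2020}, or on subproblems whose rewards are aligned with the overall task \citep{drappo2025,jonsson2026}. All these results concern two levels. For deeper or recursive hierarchies, convergence and PAC results exist \citep{dietterich2000,hahn2022}, but we know of no matching upper and lower bounds.\footnote{Appendix~\ref{app:related} discusses earlier work and the origin of the techniques we use.}

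This paper answers the question for arbitrary hierarchies. We describe a hierarchy by its \emph{task graph}, which records which subtask calls which and how large each one is. We attach to each subtask $m$ an easily computed integer $w_m$, its \emph{width}, and show that the minimax regret over $K$ episodes is of order
\[
\sqrt{WK},\qquad W=\sum_m S_mA_m\,w_m .
\]
A flat learner pays for each state-action pair once per occurrence. An optimal hierarchical learner pays for it $w_m$ times. The width is at most the depth, at most the number of exits, and at most logarithmic in the number of occurrences.

\medskip\noindent\textbf{Original Contributions}~~Our results are the following.
\begin{itemize}[noitemsep,leftmargin=*,topsep=2pt]
\item We introduce \emph{\algname}, which learns all levels together with regret $\tilde O(\sqrt{WK})$ plus a term polynomial in the size of the task graph.\footnote{$\tilde O$ hides factors polylogarithmic in $K$, the horizon, and the size of the task graph. It does not hide the logarithm of the number of flat states, which may be infinite. All $O(\cdot)$ constants are universal.} It competes with the globally optimal policy and needs no concentrability or alignment assumption (Section~\ref{sec:alg}).
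\item We prove a lower bound $\Omega(\min\{K,\sqrt{WK}\})$ for \emph{each} task graph with at least four states and two primitive actions per subtask. We also show that the exponential dependence of our running time on the width is unavoidable under a standard hypothesis (Section~\ref{sec:minimax}).
\item We show that the rate $\tilde O(\sqrt{WK})$ remains attainable when the task graph is unknown. In contrast, a learner that cannot recognize two occurrences of the same subtask can lose a factor exponential in the depth (Section~\ref{sec:minimax}).
\end{itemize}
Complete proofs are in Appendices~\ref{app:upper}--\ref{app:lemmas}.

\section{Problem Formulation}\label{sec:model}
Our model is an episodic version of recursive MDPs \citep{etessami2015,hahn2022}, with calls treated as options. We write $[n]=\{1,\dots,n\}$, and $Pf$ and $\V_P(f)$ for the mean and variance of $f$ under $P$.

\medskip\noindent\textbf{Task Graphs}~~A task graph $G$ is a finite directed multigraph, possibly with cycles and loops. Its $N$ vertices are \emph{subtasks} and its $B$ edges are \emph{calls}. A call $b$ goes from its caller $b^-$ to its callee $b^+$. Subtask $m$ has its own finite sets of states $\mathcal S_m$, primitive actions $\mathcal A_m$, and exits $\mathcal E_m$, of sizes $S_m\ge0$, $A_m\ge0$, and $E_m\ge1$. Its \emph{nodes} are $\mathcal Y_m=\mathcal S_m\cup\mathcal E_m\cup\{\bot\}$, where $\bot$ ends the episode. Every subtask is reachable from a \emph{root}, which is never called, contains the initial state $s_0$, and has one exit. The size of $G$ is $|G|=B+\sum_m(S_m+S_mA_m+E_m)$.

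\medskip\noindent\textbf{Hierarchical MDPs}~~An MDP on $G$ gives each \emph{pair} $z=(s,a)\in\mathcal S_m\times\mathcal A_m$ a distribution $P_z$ on $\{0,1\}\times\mathcal Y_m$, which generates a reward and a next node. It gives each call $b$ an initiation set $\mathcal I_b\subseteq\mathcal S_{b^-}$ and two maps, which form the \emph{wiring}:
\[
\inn_b:\mathcal I_b\to\mathcal S_{b^+}\cup\{\bot\},\qquad \out_b:\mathcal E_{b^+}\to\mathcal Y_{b^-}.
\]
A \emph{stack} $c$ is a path of calls from the root; paths may repeat subtasks. A \emph{configuration} $x=(c,y)$ is a stack together with a node of the subtask where it ends. Configurations are the states of the flat MDP. An episode starts at $x_0=(\emptyset,s_0)$ and consists of three kinds of steps.
\begin{itemize}[noitemsep,leftmargin=*,topsep=2pt]
\item At $(c,s)$, a primitive action $a$ draws $(r,y)\sim P_{(s,a)}$, pays $r$, and leads to $(c,y)$.
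\item At $(c,s)$ with $s\in\mathcal I_b$, the agent may instead choose the call $b$, which leads to $(cb,\inn_b(s))$.
\item At $(cb,e)$ with $e$ an exit, a return leads to $(c,\out_b(e))$.
\end{itemize}
Calls and returns pay nothing. Every state offers at least one action or call. A configuration is \emph{terminal} if its node is $\bot$ or the exit of the root. Let $V^*(x)$ be the optimal expected total reward from $x$ over all policies, including those that depend on the whole stack.

\begin{assumption}\label{ass}
$V^*(x)\le1$ for every configuration $x$, and the expected number of steps in an episode is at most $H\in\mathbb N$ under every policy.
\end{assumption}

Binary rewards and $V^*\le1$ are a normalization. If rewards lie in $[0,1]$ and $V^*\le\bar V$ with $\bar V\ge1$, the learner can replace each reward $r$ by a coin of mean $r/\bar V$, and our upper bounds are multiplied by $\bar V$. Deadlines are expressed by including the stage in states and exits. In this way, the option model of \citet{drappo2024} is the case of a root with one call to each option.

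\medskip\noindent\textbf{Regret}~~A learner $\mathfrak A$ knows $G$, $H$, the number of episodes $K$, and the initiation sets. It observes configurations and rewards. It does not know the distributions $P_z$, and it need not know the wiring. We write $J\le|G|^2$ for the number of values $\inn_b(s)$ and $\out_b(e)$ that it is not told. Its regret is
\[
R(\mathfrak A,K)=K\,V^*(x_0)-\E[\text{total reward in $K$ episodes}].
\]
The minimax regret $\mathfrak R(G,H,K)$ is the infimum over learners of the supremum of $R(\mathfrak A,K)$ over the MDPs on $G$ that satisfy Assumption~\ref{ass}.

\section{\algname}\label{sec:alg}
The stack affects a subtask only through the values of its exits. There are therefore two ways to describe what matters about a stack: list those values, or name the last call and describe the stack below it. The width measures the cost of mixing these two descriptions.

\begin{definition}[Width]
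The width is the least function $w$ from subtasks to positive integers such that
\begin{align}
w_m&\ge\min\{E_m,\ w_{b^-}\}&&\text{for every call $b$ into $m$},\label{eq:w1}\\
w_m&\ge\min\{E_m,\ w_{b_0^-}+1,\ w_{b_1^-}+1\}&&\text{for all distinct calls $b_0,b_1$ into $m$}.\label{eq:w2}
\end{align}
We set $W=W(G)=\sum_mS_mA_mw_m$ and $w_{\max}=\max_mw_m$.
\end{definition}

To compute $w$, start from $w\equiv1$ and, while some constraint is violated, raise its left side by one. This \emph{raising procedure} stays below every solution and keeps $w_m\le E_m$, so it ends at the least solution. In words, a subtask takes the largest width among its callers, adds one if two calls attain it, and truncates at $E_m$. Without truncation this is the classical Strahler rule \citep{esparza2014}. We assume $W\ge1$, since otherwise there are no rewards.

A tree has width one everywhere. In the \emph{ladder}, where each level calls the next from two places and each non-root level has $E$ exits, level $i$ has width $\min\{i,E\}$. A subtask with $E\ge2$ exits that is called once by the root has width $2$ if it also calls itself once, and width $E$ if it calls itself twice.

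\medskip\noindent\textbf{Summaries}~~Let $h=HK$ and $L=\log(2|G|h)$. Call $m$ an \emph{anchor} if $w_m=E_m$; the root is one. A \emph{summary} is a triple $\kappa=(m_0,v,p)$, where $m_0$ is an anchor, $v$ maps $\mathcal E_{m_0}$ to the grid $\{0,\frac1h,\dots,1\}$, and $p$ is a path of at most $h$ calls from $m_0$, none of whose callees is an anchor. The summary \emph{ends} where $p$ ends. At most $(h|G|)^{w_m}$ summaries end at $m$ (Lemma~\ref{lem:count}).

\algname\ (Algorithm~\ref{alg}) keeps a table of optimistic grid values $F(\kappa,y)$, indexed by a summary and a state or exit of the subtask where it ends. We set $F(\kappa,\bot)=0$, and we read $F(\kappa,y)$ as $1$ when $y$ is a wiring value not known at the start of the episode. A call $b$ turns $\kappa=(m_0,v,p)$ into
\[
\kappa\oplus b=\begin{cases}\big(b^+,\ e\mapsto F(\kappa,\out_b(e)),\ \emptyset\big)&\text{if $b^+$ is an anchor},\\ (m_0,v,pb)&\text{otherwise}.\end{cases}
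\]

\noindent\textbf{Optimistic Backups}~~Let $n(z)$ be the number of recorded outcomes of the pair $z$, pooled over all stacks, and let $\hat P_z$ be their empirical distribution. For $z=(s,a)$ in subtask $m$, put
\[
\lambda=\min\Big\{\frac1{32},\,L\sqrt{\frac WK}\Big\},\qquad
\beta_z=\frac{8w_mL}{\lambda\,n(z)}+\frac{10|\mathcal Y_m|L}{n(z)}+\frac3h .
\]
With $f(r,y)=r+F(\kappa,y)$, define
\[
Q(\kappa,s,a)=\hat P_zf+\lambda\V_{\hat P_z}(f)+\beta_z,\qquad Q(\kappa,s,b)=F(\kappa\oplus b,\inn_b(s)).
\]
We set $Q=1$ if $n(z)=0$, or if the path of $\kappa\oplus b$ would exceed $h$ calls. At a state, the backup $\T F(\kappa,s)$ is the maximum of $Q$ over the available actions and calls. At an exit,
\[
\T F((m_0,v,\emptyset),e)=v(e),\qquad \T F((m_0,v,pb),e)=F((m_0,v,p),\out_b(e)).
\]

\begin{algorithm}[t]
\caption{\algname}\label{alg}
\small
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Update $n(z)$, $\hat P_z$, and the known wiring from the recorded steps
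\STATE Set every entry of $F$ to $1$
\WHILE{some entry satisfies $F(\kappa,y)-1/h\ge\T F(\kappa,y)$}
\STATE Lower that entry by $1/h$
\ENDWHILE
\STATE Start a list of summaries with $(\mathrm{root},0,\emptyset)$
\FOR{each of the first $h$ steps of the episode, with $\kappa$ the last summary in the list}
\STATE At a state $s$, choose an action or call that maximizes $Q(\kappa,s,\cdot)$; at an exit, return
\STATE After a call $b$, append $\kappa\oplus b$; after a return, remove $\kappa$
\STATE Record the step
\ENDFOR
\STATE Finish the episode arbitrarily
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $G$ be any task graph and $D=\sum_mS_mA_m(S_m+E_m)\le|G|^2$. Under Assumption~\ref{ass},
\[
R(\text{\algname},K)=O\big(L\sqrt{WK}+L^2D+J\big).
\]
The algorithm plans with $(|G|HK)^{O(w_{\max})}$ arithmetic operations in total.
\end{theorem}

If the number of exits is bounded, the regret is that of a bandit with one arm per pair, up to logarithms and lower-order terms, and the running time is polynomial. This holds at any depth and under unbounded recursion. For recursive MDPs, \citet{hahn2022} obtain efficient learning in the single-exit case.

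The theorem also sharpens the two-level bound of \citet{wen2020}. They consider $C$ classes of equivalent sub-MDPs, each with at most $M$ states and exits and with $A$ actions, and prove Bayesian regret $\tilde O(H^{3/2}M\sqrt{CAK})$. Take one subtask per class, one call per copy, a root without primitive actions, and $\bar V=H$. Then $w_{\max}\le2$, and Theorem~\ref{thm:upper} gives the worst-case bound $\tilde O(H\sqrt{CMAK}+HCM^2A)$.

\section{Minimax Optimality on Every Task Graph}\label{sec:minimax}
In the upper bound, $w_m$ comes from a union bound over summaries. Since the learner chooses its own calls and has to find only one good stack, one might expect this factor to be removable. We show that it is needed on every graph.

Call $G$ \emph{regular} if $S_m\ge4$ and $A_m\ge2$ for all $m$. Let $\Lambda$ be the largest number of subtasks on a path if $G$ is acyclic, and $\Lambda=Nw_{\max}$ otherwise. Set $H_0(G)=30\Lambda+\log_2\max_mS_m+2$.

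\begin{theorem}\label{thm:lower}
Let $G$ be regular, $H\ge H_0(G)$, and $K\ge1$. For every learner $\mathfrak A$, even one that is told the whole wiring, some MDP on $G$ satisfying Assumption~\ref{ass} has
\[
R(\mathfrak A,K)\ge\frac{1}{80000}\min\{K,\sqrt{WK}\}.
\]
\end{theorem}

The usual construction hides one good arm among many, each of which takes $1/\epsilon^2$ pulls to examine. We make each arm of subtask $m$ take $w_m/\epsilon^2$ pulls. An arm reveals, through the exit it leads to, a noisy random coordinate of a hidden binary word. The calls chosen on the way down select a word of a linear code. The returns compute the relevant coordinate of that codeword and pay if the two bits agree. The hidden word of the good arm is in the code, while the other hidden words lie in a distant coset. A few noisy coordinates say almost nothing about the coset.

\begin{corollary}\label{cor:minimax}
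There are universal constants $c_1,c_2>0$ such that, for every regular $G$, $H\ge H_0(G)$, and $K\ge L^2|G|^4$, whether or not the wiring is known,
\[
c_1\sqrt{K\sum_mS_mA_mw_m}\ \le\ \mathfrak R(G,H,K)\ \le\ c_2L\sqrt{K\sum_mS_mA_mw_m}.
\]
\end{corollary}

\noindent\textbf{Computation}~~The width is also the right exponent of the running time, up to logarithms. The randomized Exponential Time Hypothesis (ETH) states that 3-SAT on $n$ variables has no bounded-error algorithm running in time $2^{\delta n}$, for some $\delta>0$.

\begin{theorem}\label{thm:eth}
Let $G_1,G_2,\dots$ be any regular acyclic task graphs such that $G_j$ has $w_{\max}=j$ and can be built in time $\mathrm{poly}(j)$. Fix $\gamma>0$. Under randomized ETH, no learner on these graphs has both regret $\mathrm{poly}(|G|,H)\,K^{1-\gamma}$ and running time $2^{o(w_{\max})}\,\mathrm{poly}(|G|,H,K)$.
\end{theorem}

\noindent\textbf{Unknown Task Graphs}~~Suppose now that the learner is told only $H$, $K$, and a bound $Z\ge|G|$. As it moves, it sees the names of the current subtask and node, the available actions and calls, and the returns. It does not know in advance which subtasks exist or what their widths are.

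\begin{theorem}\label{thm:unknown}
One such learner has regret $O(L_Z\sqrt{W(G)K}+L_Z^4Z^4)$, where $L_Z=\log(2ZHK)$, on every MDP that satisfies Assumption~\ref{ass} and whose task graph has $|G|\le Z$.
\end{theorem}

This result is statistical: we make no claim about the running time of this learner.

\medskip\noindent\textbf{Hierarchical versus Flat Learning}~~Let $G$ be acyclic, and let $\pi_m$ be the number of stacks ending at $m$. A flat learner regards these occurrences as unrelated. It thus faces the \emph{unfolding} $G^{\rm flat}$, the tree with a separate copy of $m$ for each such stack. Trees have width one, so Corollary~\ref{cor:minimax} gives both sides of the comparison. For regular $G$ and large $K$, up to the factor $L$ of each graph,
\[
\frac{\text{hierarchical minimax regret}}{\text{flat minimax regret}}\ \approx\ \sqrt{\frac{\sum_mS_mA_mw_m}{\sum_mS_mA_m\pi_m}} .
\]
Here $w_m\le1+\lfloor\log_2\pi_m\rfloor$, because the right side satisfies \eqref{eq:w1}--\eqref{eq:w2}. In the minimax sense, the advantage of a hierarchy therefore comes from reuse. If no subtask is reused, the ratio is one, however long the subtasks last. For a ladder with $\Lambda$ levels of equal size, it is of order $\sqrt{\Lambda\min\{\Lambda,E\}\,2^{-\Lambda}}$.

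The flat learner does not escape this cost even if it is promised that a small hierarchy exists.

\begin{corollary}\label{cor:flat}
Let $G$ be regular and acyclic, and $H\ge H_0(G)$. Every learner on $G^{\rm flat}$ has regret $\Omega(\min\{K,\sqrt{K\sum_mS_mA_m\pi_m}\})$ on the unfolding of some MDP whose task graph $G'$ has $|G'|\le2|G|$ and $W(G')\le3W(G)$.
\end{corollary}

On these same environments, a learner that sees the names of the nodes of $G'$ has regret $\tilde O(\sqrt{W(G)K}+|G|^4)$, by Theorem~\ref{thm:unknown}.

\section{Conclusions}
We characterized the minimax regret of learning all levels of a hierarchy through a single quantity, the width, which also controls the running time. Depth alone is harmless, and so is a large number of exits alone. A cost arises when repeated branching and many exits occur together along the calls.

Some limitations remain. The bounds match only after a polynomial burn-in, and they differ by the factor $L$, which is significant if the horizon is exponential in the depth. The characterization is worst-case over the wirings of a graph, and a particular wiring can be easier. Finally, we require the occurrences of a subtask to have identical dynamics. The right rate under approximate reuse is open.

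\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Azar et~al.(2017)]{azar2017} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Chen and Zhang(2026)]{chen2026} Z.~Chen and Z.~Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
\bibitem[Cover and Thomas(2006)]{cover2006} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Dietterich(2000)]{dietterich2000} T.~G. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. \emph{JAIR}, 13, 2000.
\bibitem[Domingues et~al.(2021)]{domingues2021} O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Drappo et~al.(2023)]{drappo2023} G.~Drappo, A.~M. Metelli, and M.~Restelli. An option-dependent analysis of regret minimization algorithms in finite-horizon semi-Markov decision processes. arXiv:2305.06936, 2023.
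\bibitem[Drappo et~al.(2024)]{drappo2024} G.~Drappo, A.~M. Metelli, and M.~Restelli. A provably efficient option-based algorithm for both high-level and low-level learning. \emph{Reinforcement Learning Journal}, 2:819--839, 2024.
\bibitem[Drappo et~al.(2025)]{drappo2025} G.~Drappo, A.~Robert, M.~Restelli, A.~A. Faisal, A.~M. Metelli, and C.~Pike-Burke. Efficient exploitation of hierarchical structure in sparse reward reinforcement learning. \emph{AISTATS}, 2025.
\bibitem[Ehrenfeucht and Haussler(1989)]{ehrenfeucht1989} A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Information and Computation}, 82, 1989.
\bibitem[Esparza et~al.(2014)]{esparza2014} J.~Esparza, M.~Luttenberger, and M.~Schlund. A brief history of Strahler numbers. \emph{LATA}, 2014.
\bibitem[Etessami and Yannakakis(2015)]{etessami2015} K.~Etessami and M.~Yannakakis. Recursive Markov decision processes and recursive stochastic games. \emph{JACM}, 62, 2015.
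\bibitem[Hahn et~al.(2022)]{hahn2022} E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak. Recursive reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Hauskrecht et~al.(1998)]{hauskrecht1998} M.~Hauskrecht, N.~Meuleau, L.~P. Kaelbling, T.~Dean, and C.~Boutilier. Hierarchical solution of Markov decision processes using macro-actions. \emph{UAI}, 1998.
\bibitem[Impagliazzo et~al.(2001)]{ipz2001} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{JCSS}, 63, 2001.
\bibitem[Jin et~al.(2020)]{jin2020} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem[Jonsson et~al.(2026)]{jonsson2026} A.~Jonsson, E.~Kaufmann, G.~Tedeschi, and L.~Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
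\bibitem[Lin and Zhang(2024)]{lin2024} X.~Lin and X.~Zhang. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381, 2024.
\bibitem[Mansour et~al.(1993)]{mansour1993} Y.~Mansour, N.~Nisan, and P.~Tiwari. The computational complexity of universal hashing. \emph{Theoretical Computer Science}, 107, 1993.
\bibitem[Parr and Russell(1997)]{parr1997} R.~Parr and S.~Russell. Reinforcement learning with hierarchies of machines. \emph{NeurIPS}, 1997.
\bibitem[Puterman(1994)]{puterman1994} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Robert et~al.(2023)]{robert2023} A.~Robert, C.~Pike-Burke, and A.~A. Faisal. Sample complexity of goal-conditioned hierarchical reinforcement learning. \emph{NeurIPS}, 2023.
\bibitem[Fruit and Lazaric(2017)]{fruit2017} R.~Fruit and A.~Lazaric. Exploration-exploitation in MDPs with options. \emph{AISTATS}, 2017.
\bibitem[Sutton et~al.(1999)]{sutton1999} R.~S. Sutton, D.~Precup, and S.~Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. \emph{Artificial Intelligence}, 112, 1999.
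\bibitem[Wen et~al.(2020)]{wen2020} Z.~Wen, D.~Precup, M.~Ibrahimi, A.~Barreto, B.~Van~Roy, and S.~Singh. On efficiency in hierarchical reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem[Wyner(1975)]{wyner1975} A.~D. Wyner. The wire-tap channel. \emph{Bell System Technical Journal}, 54, 1975.
\bibitem[Zhang et~al.(2021)]{zhang2021} Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}
\citet{fruit2017} give upper and lower bounds for fixed options. \citet{drappo2023,drappo2024} also learn the option policies, first in a separate phase and then by alternating between the levels. \citet{robert2023} prove a sample complexity lower bound for goal-conditioned hierarchies. \citet{drappo2025} bound the regret in that setting under sparse rewards. \citet{jonsson2026} study best policy identification under conditions that link subproblem values to high-level dynamics. They compete with the best combination of policies that are optimal for prescribed subproblem rewards, whereas we prescribe no such rewards.

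The closest works are \citet{wen2020}, who identify repeated sub-MDPs as a source of statistical efficiency, and \citet{hahn2022}, who introduce learning in recursive MDPs. Describing a context by its exit values, and discretizing them, is an established idea \citep{hauskrecht1998,wen2020,hahn2022}. Pooling one transition model over many contexts also appears for reward machines \citep{lin2024}. In reward-free and multi-reward RL, a factor equal to the number of states or to the logarithm of the number of tasks is known to be necessary \citep{jin2020,chen2026}. Those bounds use the requirement that \emph{every} task be solved, which has no counterpart here.

Our regret analysis follows the variance-based approach of \citet{azar2017}, with the monotone bonus and horizon-free viewpoint of \citet{zhang2021}. The counting in Lemma~\ref{lem:count} is in the spirit of the rank bound for decision trees \citep{ehrenfeucht1989}. The lower bound borrows the tree of arms \citep{domingues2021}, coset coding \citep{wyner1975}, and hashing by convolution \citep{mansour1993}. What is new, to our knowledge, is the width, the summaries built on it, and the realization of a code by the returns of an arbitrary task graph.

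\section{Proof of the Regret of \algname}\label{app:upper}
Since rewards are nonnegative and action sets are finite, $V^*$ satisfies the Bellman optimality equation and is the increasing limit of the $j$-step optimal values $V^{(j)}$ \citep[Section~7.2]{puterman1994}.

\subsection{Covering the stacks}
\begin{lemma}\label{lem:count}
At most $(h|G|)^{w_m}$ summaries end at $m$.
\end{lemma}
\begin{proof}
Let $X(m,j)$ count those whose path has at most $j$ calls. We show $X(m,j)\le(h+1+Bj)^{w_m}$ by induction on $j$. If $m$ is an anchor, the path is empty and $X(m,j)=(h+1)^{w_m}$. Otherwise $X(m,0)=0$ and $w_m<E_m$. By \eqref{eq:w1}, every call $b$ into $m$ then has $w_{b^-}\le w_m$. By \eqref{eq:w2}, equality holds for at most one call. With $\theta=h+1+B(j-1)$,
\[
X(m,j)=\sum_{b:\,b^+=m}X(b^-,j-1)\le\theta^{w_m}+B\theta^{w_m-1}\le(\theta+B)^{w_m}.
\]
Take $j=h$ and use $|G|\ge B+2$.
\end{proof}

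Each table entry is lowered at most $h$ times per episode, so this lemma proves the running time in Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:lip}
Let the stacks $c_0,c_0'$ end at the same subtask, let $\eta\ge0$, and suppose $|V^*(c_0,e)-V^*(c_0',e)|\le\eta$ for all its exits $e$. Then $|V^*(c_0p,y)-V^*(c_0'p,y)|\le\eta$ for every continuation $p$ and node $y$.
\end{lemma}
\begin{proof}
We show $V^{(j)}(c_0p,y)\le V^*(c_0'p,y)+\eta$ by induction on $j$. This is clear if $j=0$ or $y=\bot$. If $p$ is empty and $y$ is an exit, it follows from $V^{(j)}\le V^*$. Otherwise both configurations offer the same steps, which give the same rewards and lead to $(c_0p',y')$ and $(c_0'p',y')$ with the same probabilities. The Bellman equation completes the induction. Let $j\to\infty$, and then exchange $c_0$ and $c_0'$.
\end{proof}

From now on, we split each stack as $c=c_0p$, where $c_0$ is its longest prefix that ends at an anchor $m_0$. We call $c$ \emph{short} if $p$ has at most $h$ calls. A summary \emph{dominates} $c$ if it is $(m_0,v,p)$ with $v(e)\ge V^*(c_0,e)$ for all $e\in\mathcal E_{m_0}$. Put $f_c(r,y)=r+V^*(c,y)\in[0,2]$.

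Group the short stacks by their least dominating summary, and fix one \emph{representative} per group. By the two lemmas, at most $e^{w_mL}$ representatives end at $m$, and every short stack $c$ has a representative $c'$ with $\|f_c-f_{c'}\|_\infty\le1/h$.

\subsection{The good event}
For a pair $z$ of $m$ with $n=n(z)\ge1$, write $P=P_z$, $\hat P=\hat P_z$, $u=4w_mL/n$, and $d^2=10|\mathcal Y_m|L/n$. Thus $\beta_z=2u/\lambda+d^2+3/h$. Call an episode \emph{good} if, at its start, every such pair and every representative $c'$ ending at $m$ satisfy
\begin{equation}\label{eq:good}
\big\|\sqrt{\hat P}-\sqrt P\big\|_2\le d,\qquad |(\hat P-P)f_{c'}|\le\sqrt{2u\V_P(f_{c'})}+\tfrac43u .
\end{equation}
The recorded outcomes of $z$ form an initial segment, of length at most $Kh$, of an i.i.d.\ sequence. Fix $z$ and $n\le Kh$, so that $n+1\le e^{2L}$. By Lemma~\ref{lem:conc}, the first inequality fails with probability at most $e^{-3L}$. The second fails for some $c'$ with probability at most $2e^{w_mL-4w_mL}\le2e^{-3L}$. A union bound over at most $|G|Kh$ choices of $(z,n)$ shows that each episode is good with probability at least $1-1/K$.

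In a good episode, every short stack $c$ ending at $m$ satisfies
\begin{equation}\label{eq:conc}
|(\hat P-P)f_c|\myleq{a}\frac2h+\Big(\sqrt{\V_P(f_c)}+\frac1h\Big)\sqrt{2u}+\frac43u\myleq{b}\frac\lambda2\V_P(f_c)+\frac{2u}\lambda+\frac3h .
\end{equation}
\begin{enumerate}[label=(\alph*),noitemsep]
\item Pass to the representative, which changes means and standard deviations by at most $1/h$.
\item Use $\sqrt{2u\V}\le\frac\lambda2\V+\frac u\lambda$, then $\sqrt{2u}/h\le\frac1h+\frac u2$, and finally $2u\le\frac u\lambda$.
\end{enumerate}

\subsection{Optimism}
\begin{lemma}\label{lem:opt}
In a good episode, $F(\kappa,y)\ge V^*(c,y)$ whenever $\kappa$ dominates $c$. Moreover, up to time $h$, the last summary in the algorithm's list dominates the current stack.
\end{lemma}
\begin{proof}
The first property holds for $F\equiv1$, and an entry is never lowered below its backup. It therefore suffices to show that the property for $F$ implies $\T F(\kappa,y)\ge V^*(c,y)$. Default values equal to $1$ are upper bounds by Assumption~\ref{ass}.

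\emph{Exits.} If the path of $\kappa$ is empty, the claim is the definition of domination. If $\kappa=(m_0,v,pb)$, then $(m_0,v,p)$ dominates the stack reached by the return, and the claim follows.

\emph{Calls.} The summary $\kappa\oplus b$ dominates $cb$. This is immediate if $b^+$ is not an anchor. If it is, use $F(\kappa,\out_b(e))\ge V^*(c,\out_b(e))=V^*(cb,e)$. Hence $Q(\kappa,s,b)\ge V^*(cb,\inn_b(s))$.

\emph{Primitive actions.} On functions with values in $[0,2]$, the map $f\mapsto\hat Pf+\lambda\V_{\hat P}(f)$ is nondecreasing. Indeed, its derivative in the coordinate $o$ is $\hat P(o)(1+2\lambda(f(o)-\hat Pf))\ge0$. Since $f\ge f_c$, Lemma~\ref{lem:hell} and \eqref{eq:conc} give
\[
Q(\kappa,s,a)\ge\hat Pf_c+\lambda\V_{\hat P}(f_c)+\beta_z\ge\hat Pf_c+\tfrac\lambda2\V_P(f_c)-4\lambda d^2+\beta_z\ge Pf_c .
\]
The Bellman equation now proves the first property. For the second, the initial summary dominates the empty stack, calls preserve domination as shown above, and returns restore an earlier summary and its stack.
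\end{proof}

\subsection{Bound for one episode}
Fix episode $k$, and let $n_k$ be the counts at its start. Let $x_t=(c_t,y_t)$ and $\kappa_t$ be the configuration and the last summary after $t$ steps, and put $U_t=F(\kappa_t,y_t)$. Let $\tau$ be the first $t$ at which $x_t$ is terminal or one of the following \emph{interruptions} occurs:
\begin{enumerate}[label=(I\arabic*),noitemsep]
\item $t=h$;
\item the next step uses a wiring value that was unknown at the start of the episode;
\item the next step plays a pair $z$ that has already been played $n_k(z)$ times in this episode.
\end{enumerate}

Suppose the episode is good. We verify the hypotheses of Lemma~\ref{lem:episode} with $\zeta=1$. By Lemma~\ref{lem:opt}, $V^*(x_t)\le U_t\le1$ for $t\le\tau$. When planning stops, $F<\T F+1/h$. Since $F$ takes grid values, this also gives $U_t=0$ at the exit of the root.

If step $t<\tau$ is a call or a return, the definitions give $\T F(\kappa_t,y_t)=U_{t+1}$, so $U_t\le U_{t+1}+1/h$. If it plays a pair $z$, put $c=c_t$ and $\Delta=f-f_c$, which has values in $[0,1]$. Then
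\begin{align*}
U_t-Pf&\le(\hat P-P)f_c+(\hat P-P)\Delta+\lambda\V_{\hat P}(f)+\beta_z+\tfrac1h\\
&\myleq{a}\big[\tfrac\lambda2\V_P(f_c)+\beta_z\big]+\big[\tfrac18\V_P(\Delta)+10d^2\big]+\lambda\big[4\V_P(f_c)+4\V_P(\Delta)+8d^2\big]+2\beta_z\\
&\myleq{b}5\lambda\V_P(f_c)+\tfrac14\V_P(\Delta)+14\beta_z .
\end{align*}
\begin{enumerate}[label=(\alph*),noitemsep]
\item Use \eqref{eq:conc}, both parts of Lemma~\ref{lem:hell}, and $\V_P(f)\le2\V_P(f_c)+2\V_P(\Delta)$.
\item Use $\lambda\le1/32$ and $d^2\le\beta_z$.
\end{enumerate}
Let $\nu_k(z)$ count the plays of $z$ before $\tau$. Conditionally on the earlier episodes, let $q_k$ be the probability of an interruption, and note that $\E\tau/h\le1/K$. Lemma~\ref{lem:episode} with $\alpha=5\lambda$ bounds the conditional regret of a good episode by
\begin{equation}\label{eq:one}
O\bigg(\lambda+q_k+\frac1K+\E\sum_m\sum_{z\in\mathcal S_m\times\mathcal A_m}\frac{\nu_k(z)}{n_k(z)}\Big(\frac{w_mL}{\lambda}+|\mathcal Y_m|L\Big)\bigg),
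\end{equation}
with the convention $0/0=0$.

\subsection{Summing all the terms}\label{app:sum}
We have $\nu_k(z)\le n_k(z)$ and $n_{k+1}(z)\ge n_k(z)+\nu_k(z)$. Since $x\le2\log(1+x)$ on $[0,1]$,
\[
\sum_k\frac{\nu_k(z)}{n_k(z)}\le2\log(Kh)\le4L .
\]
By Markov's inequality, (I1) has probability at most $H/h=1/K$ in each episode. In the other two cases, the interrupting step is recorded. Hence (I2) occurs at most $J$ times. Also, (I3) implies $n_{k+1}(z)\ge2n_k(z)+1$, so it occurs $O(L)$ times per pair. Episodes that are not good contribute at most $1$ in total. Summing \eqref{eq:one},
\[
R(\text{\algname},K)=O\big(\lambda K+L^2W/\lambda+L^2D+J\big).
\]
The choice of $\lambda$ and the inequality $W\le D$ prove Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Throughout this section,
\[
\epsilon=\frac1{1600}\min\Big\{1,\sqrt{\frac WK}\Big\},\qquad v_1=\frac{1+\epsilon}2,\qquad v_0=v_1-\frac\epsilon{10},\qquad\rho=10^{-3}.
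\]

\subsection{The codes}
Given bits $g_{j,i}\in\F_2$ for $j\in[4]$ and $i\ge1$, we define a linear code for each integer $k\ge1$. Its $4k$ coordinates are $I_k=[4]\times\{k+1,\dots,2k\}$. It is $\mathcal C_k=\{\chi(\sigma):\sigma\in\F_2^{2k}\}$, where
\begin{equation}\label{eq:code}
\chi(\sigma)_{j,i}=\sum_{t=1}^i\sigma_t\,g_{j,i+1-t}.
\end{equation}
We write $|u|$ for the Hamming weight and $\mathcal C_k^\perp$ for the dual code.

\begin{lemma}\label{lem:code}
The bits $g$ can be chosen so that, for every $k\ge1$, we have $\sum_{u\in\mathcal C_k^\perp\setminus\{0\}}\rho^{|u|}\le1/100$. Moreover, some coset $\mathcal D_k$ of $\mathcal C_k$ is at Hamming distance at least $|I_k|/10$ from $\mathcal C_k$.
\end{lemma}
\begin{proof}
Draw the bits independently and uniformly, and fix a nonzero $u\in\F_2^{I_k}$. If $u\in\mathcal C_k^\perp$, then $\sum_{(j,i)\in I_k}u_{j,i}g_{j,i+1-t}=0$ for every $t\in[k]$. Choose $j$ with $u_{j,\cdot}\ne0$, and the largest $i$ with $u_{j,i}=1$. The $t$-th equation involves $g_{j,i+1-t}$ and no $g_{j,\cdot}$ of larger index. The $k$ equations are thus linearly independent, and they hold with probability $2^{-k}$. Therefore
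\[
\E\sum_{k\ge1}\sum_{u\in\mathcal C_k^\perp\setminus\{0\}}\rho^{|u|}\le\sum_{k\ge1}2^{-k}\big((1+\rho)^{4k}-1\big)=\frac{(1+\rho)^4}{2-(1+\rho)^4}-1<\frac1{100}.
\]
For the second claim, the binary entropy of $1/10$ is below $0.47$. The balls of radius $|I_k|/10$ around the codewords thus cover at most $2^{2k}2^{0.47\cdot4k}<2^{4k}$ words. Take the coset of an uncovered word.
\end{proof}

A \emph{probe} of a word $x\in\F_2^{I_k}$ is a pair $(\iota,\xi)$, where $\iota$ is uniform in $I_k$, and the bit $\xi$ equals $x_\iota$ with probability $(1+\epsilon)/2$.

\begin{lemma}\label{lem:hide}
For a coset $\mathcal D$ of $\mathcal C_k$, let $\mathbb Q_{\mathcal D}$ be the law of $n$ independent probes of one word drawn uniformly from $\mathcal D$. If $n\le k/(500\epsilon^2)$, then $\mathrm{TV}(\mathbb Q_{\mathcal C_k},\mathbb Q_{\mathcal D_k})\le1/10$.
\end{lemma}
\begin{proof}
Let $\mathbb Q$ be the law of the probes when $x$ is uniform in $\F_2^{I_k}$, and take expectations in this experiment. Let $\mu_\iota=\E[(-1)^{x_\iota}\mid\text{probes}]$. For $\mathcal D=a+\mathcal C_k$,
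\[
\frac{\mathbf 1\{x\in\mathcal D\}}{\Prob(x\in\mathcal D)}=\sum_{u\in\mathcal C_k^\perp}(-1)^{u\cdot(x+a)}.
\]
The coordinates of $x$ are independent given the probes, so
\[
\frac{d\mathbb Q_{\mathcal D}}{d\mathbb Q}=\sum_{u\in\mathcal C_k^\perp}(-1)^{u\cdot a}\prod_{\iota:\,u_\iota=1}\mu_\iota .
\]
Condition on the sequence of probed coordinates. The $\mu_\iota$ are then independent with mean zero, so the terms of this sum are orthogonal. Suppose $\iota$ is probed $n_\iota$ times, and let $p_0,p_1$ be the laws of these $n_\iota$ bits given $x_\iota=0,1$. The conditional mean of $\mu_\iota^2$ is
\[
\frac12\sum\frac{(p_0-p_1)^2}{p_0+p_1}\le\sum(\sqrt{p_0}-\sqrt{p_1})^2=2-2(1-\epsilon^2)^{n_\iota/2}\le2n_\iota\epsilon^2 .
\]
The counts are multinomial, so $\E\prod_{\iota:u_\iota=1}n_\iota\le(n/4k)^{|u|}$. It follows that
\[
\E\Big(\frac{d\mathbb Q_{\mathcal D}}{d\mathbb Q}-1\Big)^2\le\sum_{u\in\mathcal C_k^\perp\setminus\{0\}}\Big(\frac{n\epsilon^2}{2k}\Big)^{|u|}\le\frac1{100}.
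\]
By Cauchy--Schwarz, $\mathrm{TV}(\mathbb Q_{\mathcal D},\mathbb Q)\le1/20$. Apply this to both cosets.
\end{proof}

\subsection{The wiring}
Run the raising procedure. For each $m$ with $w_m\ge2$, consider a violated constraint that caused its last raise. If it is \eqref{eq:w1}, we designate its call as the \emph{relay} of $m$; the caller had already reached a value of at least $w_m$. If it is \eqref{eq:w2}, we designate its calls $b_0,b_1$ as the \emph{fork} of $m$, with \emph{labels} $0,1$; both callers have width at least $w_m-1$.

Following relays from callee to caller never cycles. Indeed, the width does not decrease, and when it stays the same, the time of the last raise strictly decreases.

Each subtask has two special states, \textsf{win} and \textsf{lose}. Let $\ell_m=\lfloor w_m/8\rfloor$. Since $8\ell_m\le E_m$, we can name some exits of $m$ by the triples $(j,i,\xi)\in[4]\times[\ell_m]\times\F_2$. Set
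\begin{align*}
\out_b(j,i,\xi)&=(j,i,\xi)&&\text{if $b$ is the relay of $m$},\\
\out_b(j,i,\xi)&=(j,\,i-1,\,\xi+\sigma g_{j,i})&&\text{if $b$ is the fork call of $m$ with label $\sigma$}.
\end{align*}
On the right, $(j,0,0)$ stands for the caller's \textsf{win} and $(j,0,1)$ for its \textsf{lose}. The other triples are exits of the caller. They exist because $\ell_{b^-}\ge\ell_m$ for a relay and $\ell_{b^-}\ge\ell_m-1$ for a fork. All remaining returns lead to \textsf{lose}.

\begin{lemma}\label{lem:wiring}
Let $k=\lfloor w_m/16\rfloor\ge1$, and consider the exits $(\iota,\xi)$ of $m$ with $\iota\in I_k$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For every stack ending at $m$, there is $x'\in\mathcal C_k$ such that the returns from $(\iota,\xi)$ end at \textsf{win} only if $\xi=x'_\iota$.
\item For every $x'\in\mathcal C_k$, there is a stack of fewer than $\Lambda$ calls, ending at $m$, under which they end at \textsf{win} if and only if $\xi=x'_\iota$.
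\end{enumerate}
\end{lemma}
\begin{proof}
Read the stack backwards for as long as its calls are designated. Let $\sigma_1,\sigma_2,\dots$ be the labels met, padded with zeros. If fewer than $i$ labels are met, the exit $(j,i,\xi)$ leads to \textsf{lose}. Otherwise it leads to \textsf{win} exactly when $\xi=\chi(\sigma)_{j,i}$, by \eqref{eq:code}. This proves (i).

For (ii), write $x'=\chi(\sigma)$. Walk backwards from $m$ along designated calls, taking label $\sigma_t$ at the $t$-th fork. After $t<2k$ forks the width is at least $w_m-t\ge2$, so the next fork is passed within $N$ calls. After $2k$ forks, follow a shortest path back to the root. The resulting stack has fewer than $(2k+1)N\le Nw_{\max}$ calls. If $G$ is acyclic, every stack has fewer than $\Lambda$ calls.
\end{proof}

\subsection{The hard instances}
Besides \textsf{win} and \textsf{lose}, subtask $m$ has a \emph{gate} and $S_m-3$ \emph{tree states}, numbered from $1$. Calls are available only at tree state $1$ of the caller, and they enter at the gate of the callee. The initial state is the gate of the root. Primitive actions behave as follows, and pay nothing unless stated.
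\begin{itemize}[noitemsep,leftmargin=*]
\item At \textsf{win} and \textsf{lose}, they pay $1$ and $0$, respectively, and lead to $\bot$.
\item At a gate, with probability $1/(10\Lambda)$ they pay a coin of mean $v_0$ and lead to $\bot$. Otherwise they lead to tree state $1$.
\item At tree state $s$, action $a\in[A_m]$ leads to tree state $A_m(s-1)+a+1$ if that state exists. Otherwise $(s,a)$ is an \emph{arm}.
\end{itemize}
Subtask $m$ has $(S_m-3)(A_m-1)+1\ge\max\{2,S_mA_m/8\}$ arms. Each arm is \emph{ordinary} or \emph{special}. If $w_m<16$, an arm leads to $\bot$ and pays a coin of mean $v_0$ if ordinary and $v_1$ if special. If $k=\lfloor w_m/16\rfloor\ge1$, the arm leads to the exit given by a fresh probe of its own hidden word. This word is drawn once, independently of the others, uniformly from $\mathcal D_k$ if the arm is ordinary and from $\mathcal C_k$ if it is special.

Assumption~\ref{ass} holds for all hidden words. Rewards are paid only on the last step. The expected number of gate visits is at most $10\Lambda$, and each accounts for at most three steps: its own, a call, and a return. There are at most $\log_2\max_mS_m+2$ other steps. Note also that at most one arm is pulled per episode.

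A probe of $x$ agrees with $x'$ with probability $v_1-\epsilon|x+x'|/|I_k|$. By Lemmas~\ref{lem:code} and \ref{lem:wiring}(i), pulling an ordinary arm thus yields expected reward at most $v_0$ under any stack. A special arm yields at most $v_1$. By Lemma~\ref{lem:wiring}(ii), or by a shortest path if $w_m<16$, it yields exactly $v_1$ under a stack that the agent can build with probability at least $9/10$.

Let $\Prob_0$ describe the interaction when all arms are ordinary, and $\Prob_z$ when only $z$ is special. Let $T_z$ be the total number of pulls of $z$. Under $\Prob_z$, we have $V^*(x_0)\ge v_0+\frac9{10}\cdot\frac\epsilon{10}$, while the expected total reward is at most $Kv_0+\frac\epsilon{10}\E_zT_z$. The regret, averaged over the hidden words, is therefore at least
\begin{equation}\label{eq:lb}
\frac\epsilon{10}\Big(\frac9{10}K-\E_zT_z\Big).
\end{equation}

\subsection{Finding a neglected arm}
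Give each arm $z$ of $m$ the weight $k_z=\max\{1,\lfloor w_m/16\rfloor\}\ge w_m/32$. The total weight is at least $W/256$. Since $\sum_zT_z\le K$, at most one arm has $\E_0T_z>K/2$. Each subtask has at least two arms, so the remaining arms weigh at least $W/512$. One of them satisfies
\[
\E_0T_z\le K/2\qquad\text{and}\qquad\E_0T_z\le512Kk_z/W .
\]
Let $n=\lfloor k_z/(500\epsilon^2)\rfloor$. By Markov's inequality,
\[
\Prob_0(T_z>n)\le\frac{\E_0T_z}{n+1}\le\frac{256000\,K\epsilon^2}{W}\le\frac1{10}.
\]

Generate the outcomes of each pair in advance. The laws of the first $n$ outcomes of $z$ under $\Prob_0$ and $\Prob_z$ are within total variation $1/10$. For $w_m\ge16$ this is Lemma~\ref{lem:hide}. For $w_m<16$ it follows from Pinsker's inequality, since the KL divergence is at most $n\epsilon^2/20\le10^{-4}$. Couple these $n$ outcomes optimally, and share the outcomes of all other pairs and the learner's randomness. The two interactions coincide unless the coupling fails or $T_z>n$ under $\Prob_0$. Hence $\E_zT_z\le K/2+K/5$, and \eqref{eq:lb} is at least $\epsilon K/50$. Some fixed choice of hidden words has at least this regret.\qed

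\subsection{Proofs of the corollaries}
Corollary~\ref{cor:minimax} follows from Theorems~\ref{thm:upper} and \ref{thm:lower}, because $W,D,J\le|G|^2$.

For Corollary~\ref{cor:flat}, apply the construction to $G^{\rm flat}$, which has the same $H_0$. All its widths equal one. Hence all copies of a subtask are identical, except for the copy that holds the special arm. Consider the path of $G$ that corresponds to this copy. Duplicate its non-root subtasks together with their outgoing calls, redirect the path through the duplicates, and delete unreachable subtasks. The hard instance is the unfolding of an MDP on the resulting graph $G'$, and $|G'|\le2|G|$. The function equal to $1$ on the root and the duplicates, and to $w_m+1$ elsewhere, satisfies \eqref{eq:w1}--\eqref{eq:w2} in $G'$. Thus $W(G')\le3W(G)$.\qed

\section{Proof of Theorem~\ref{thm:eth}}
By the sparsification lemma \citep{ipz2001} and padding, randomized ETH excludes time $2^{o(n)}$ for 3-CNF formulas with $n$ variables and $n$ clauses. Given such a formula, take $G=G_{2n}$.

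Define a \emph{rank} in topological order. The root and the subtasks with fewer than $n$ exits have rank $0$. Any other subtask takes the largest rank of a caller, plus one if two distinct calls attain it. The function $n+\mathrm{rank}$ satisfies \eqref{eq:w1}--\eqref{eq:w2}, so it is at least $w$. Hence some subtask has rank at least $n$. Ranks grow by at most one at a time, so some subtask $m^*$ has rank exactly $n$.

In each subtask of rank $i\ge1$, name $n$ exits by the clauses. There are two cases.
\begin{itemize}[noitemsep,leftmargin=*]
\item It has an incoming call from rank $i$. Designate this call, and let it return each clause to the same clause.
\item It has two incoming calls $b_0,b_1$ from rank $i-1$. Designate both. The call $b_\sigma$ returns a clause to \textsf{win} if setting variable $i$ to $\sigma$ satisfies it. Otherwise it returns it to the same clause if $i\ge2$, and to \textsf{lose} if $i=1$.
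\end{itemize}
All other returns lead to \textsf{lose}. Each subtask has a state \textsf{start}, where calls enter and where alone its own calls are available. The episode begins at the root's \textsf{start}. At \textsf{start} of $m^*$, primitive actions lead to a uniformly random clause. All other primitive actions lead to $\bot$, and only those at \textsf{win} pay $1$. Assumption~\ref{ass} holds with $H=2N$.

A stack ending at $m^*$, read backwards along designated calls, defines a partial assignment, and every full assignment arises in this way. The expected reward of drawing a clause is the fraction of clauses that this partial assignment satisfies. If the formula is satisfiable, then $V^*(x_0)=1$, and an episode in which the learner builds no satisfying stack loses at least $1/n$ in expectation.

Choose $K=\mathrm{poly}(n)$ so that the assumed regret is at most $K/(3n)$. The expected fraction of such episodes is then at most $1/3$. So, with probability at least $2/3$, simulating the learner exhibits a satisfying assignment, which we can verify. The simulation takes time $2^{o(n)}$, a contradiction.\qed

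\section{Proof of Theorem~\ref{thm:unknown}}
Write $L=L_Z$ and $M=L^2Z^2$. If $K<4M^2$, the bound is trivial. Otherwise set $K_1=\lceil K/M\rceil$ and $\zeta=M/\sqrt K\le1/2$. For $K_1$ episodes, the learner scales rewards by $\zeta$ and values any discovery at $1$. It then runs \algname\ on the part of the hierarchy that it has found.

\subsection{The discovery phase}
The learner records the first $h$ steps of each episode. Relative to the records of earlier episodes, a step is \emph{new} if the pair or wiring value it uses has not been recorded. A node is \emph{old} if it is terminal or is the origin of a recorded step. Every step from any other node is new.

For a recorded pair $z$, merge all next nodes that are not old into one symbol $\star$. On the merged outcomes, let $\mathcal P_z$ be the set of distributions $P'$ with $\|\sqrt{P'}-\sqrt{\hat P_z}\|_2\le d$, where $d^2=15ZL/n(z)$. Merging does not increase this distance, and $2|\mathcal Y_m|\le3Z$. The argument for \eqref{eq:good} shows that, in each episode, all these sets contain the true merged distributions with probability at least $1-1/K$. Call such an episode good.

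For a function $F$ from configurations to $[0,1]$, assign values to the steps available at a configuration with stack $c$ as follows.
\begin{itemize}[noitemsep,leftmargin=*]
\item A new step has value $1$.
\item Any other call or return has the value of $F$ at its destination.
\item Any other pair $z$ has value $\max_{P'\in\mathcal P_z}P'f$, where $f(r,y)=\zeta r+F(c,y)$ and $f(r,\star)=\zeta r+1$.
\end{itemize}
Let $\Psi F$ be $0$ at terminal configurations, and elsewhere the largest available value, truncated at $1$. The operator $\Psi$ is monotone. By the Knaster--Tarski theorem, it has a greatest fixed point $F$, and $F\ge\Phi$ whenever $\Phi\le\Psi\Phi$. This fixed point equals $1$ at nodes that are not old, and the records determine it on all stacks of recorded calls. The learner acts greedily with respect to $F$ until the stopping time $\tau$ of Appendix~\ref{app:upper}, including the interrupting step, and arbitrarily afterwards.

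Fix a stationary deterministic policy $\pi^*$ that is greedy for $V^*$. It is optimal from $x_0$, since episodes end almost surely and $V^*$ is bounded. Let $\phi_k(x)$ be the probability that $\pi^*$, started at $x$, ever takes a step that is new for episode $k$. Put $\Phi=\zeta V^*+\phi_k/2\le1$.

In a good episode, $\Phi\le\Psi\Phi$. Indeed, both vanish at terminal configurations. If the step of $\pi^*$ at $x$ is new, then $\Psi\Phi(x)=1$. Otherwise $\Phi(x)=\E[\zeta r+\Phi(x')]$ for the reward $r$ and destination $x'$ of that step, and this is at most the value of the step. We conclude that
\begin{equation}\label{eq:extra}
F\ge\zeta V^*+\phi_k/2 .
\end{equation}

We apply Lemma~\ref{lem:episode} to $U_t=F(x_t)$. Before $\tau$, calls and returns have no error. For a primitive step, every $P'\in\mathcal P_z$ is within distance $2d$ of the true merged distribution $P$. Writing $f=\zeta f_c+\Delta$ on the unmerged outcomes, Lemma~\ref{lem:hell} gives
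\[
(P'-P)f\le\tfrac18\V_P(f)+40d^2\le\tfrac{\zeta^2}4\V_{P_z}(f_c)+\tfrac14\V_{P_z}(\Delta)+40d^2 .
\]
So the lemma applies with $\alpha=\zeta^2/4$. By the counting in Section~\ref{app:sum}, the terms $d^2$, the interruptions, and the episodes that are not good contribute $O(M)$ in total.

Let $R_1$ be the regret of this phase, and let $\phi=\phi_{K_1+1}(x_0)$. Since $\phi_k$ is nonincreasing in $k$, summing over episodes and using \eqref{eq:extra} yields
\[
\zeta R_1+\tfrac12K_1\E\phi\le\zeta^2K_1+O(M)=O(M).
\]
Both terms on the left are nonnegative. Hence $R_1=O(\sqrt K)$ and $K\E\phi=O(M^2)$.

\subsection{The second phase}
Freeze the records. Let $G'$ consist of the root, the recorded calls, and their endpoints. Each subtask keeps its old nodes, with a dummy exit if it would have none. Define an MDP on $G'$ that behaves like the original one, with two exceptions: a new step pays nothing and leads to $\bot$, and a destination that is not old is replaced by $\bot$.

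This MDP satisfies Assumption~\ref{ass}. The learner can simulate it, finishing each real episode arbitrarily, and the real rewards are at least the simulated ones. Its optimal value is at least $V^*(x_0)-\phi$. Indeed, $\pi^*$ can be followed until its first new step, at which point its remaining value is at most $1$.

The restriction of $w$ satisfies \eqref{eq:w1}--\eqref{eq:w2} in $G'$, so $W(G')\le W(G)$. Run \algname\ on $G'$ with fresh data, or act arbitrarily if $W(G')=0$. By Theorem~\ref{thm:upper}, the total regret is at most
\[
R_1+K\E\phi+O\big(L\sqrt{W(G)K}+M\big)=O\big(L\sqrt{W(G)K}+M^2\big).
\]
This proves the theorem.\qed

\section{Useful Lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:conc}
Let $\hat P$ be the empirical distribution of $n$ independent draws from a distribution $P$ on $\Gamma$ points. Let $f$ take values in $[0,2]$, and let $u,d>0$. Then
\[
\Prob\Big(|(\hat P-P)f|>\sqrt{2u\V_P(f)}+\tfrac43u\Big)\le2e^{-nu},\qquad
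\Prob\Big(\big\|\sqrt{\hat P}-\sqrt P\big\|_2>d\Big)\le(n+1)^\Gamma e^{-nd^2}.
\]
\end{lemma}
\begin{proof}
The first bound is Bernstein's inequality. The second is the method of types \citep[Theorem~11.2.1]{cover2006}, together with $\|\sqrt{\hat P}-\sqrt P\|_2^2\le\mathrm{KL}(\hat P\|P)$.
\end{proof}

\begin{lemma}\label{lem:hell}
If $\|\sqrt{P'}-\sqrt P\|_2\le d$ and $f$ takes values in $[0,2]$, then
\[
\V_{P'}(f)\le2\V_P(f)+8d^2,\qquad|(P'-P)f|\le\tfrac18\V_P(f)+10d^2 .
\]
\end{lemma}
\begin{proof}
Let $g=f-Pf$ and $\sigma^2=\V_P(f)$. Since $|g|\le2$, the triangle inequality gives $\|g\sqrt{P'}\|_2\le\sigma+2d$. This implies the first bound. By Cauchy--Schwarz,
\[
|(P'-P)g|\le d\,\big\|g(\sqrt{P'}+\sqrt P)\big\|_2\le2d\sigma+2d^2\le\sigma^2/8+10d^2.\qedhere
\]
\end{proof}

For the last lemma, consider one episode under any policy. Let $r_t$ be the reward of step $t\ge0$, and let $V_t=V^*(x_t)$. The symbols $\E_t$ and $\V_t$ condition on the history up to and including the choice of step $t$. Let $\tau$ be a bounded stopping time of this filtration that does not exceed the length of the episode. Let $q$ be the probability that $x_\tau$ is not terminal.

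\begin{lemma}\label{lem:episode}
Let $\zeta\in(0,1]$ and $\alpha\ge0$. Let $U_t$ be adapted, with $U_0$ deterministic, $\zeta V_t\le U_t\le1$ for $t\le\tau$, and $U_\tau=0$ if $x_\tau$ is terminal. Put $\Delta_t=U_t-\zeta V_t$. Suppose that for $t<\tau$,
\[
U_t\le\E_t[\zeta r_t+U_{t+1}]+e_t,\qquad e_t=\alpha\V_t(r_t+V_{t+1})+\tfrac14\V_t(\Delta_{t+1})+\gamma_t,
\]
where $\gamma_t\ge0$ is bounded and adapted. Then
\[
U_0-\zeta\,\E\sum_tr_t\le4\alpha+2q+2\,\E\sum_{t<\tau}\gamma_t .
\]
\end{lemma}
\begin{proof}
Let $\Sigma=\E\sum_{t<\tau}e_t$, which is finite. We use twice the following fact: if $a\in[0,1]$, $b,e\ge0$, and $a\le b+e$, then $a^2-b^2\le2e$.

By the Bellman equation, $\delta_t=V_t-\E_t[r_t+V_{t+1}]\ge0$. Since $(r_t+V_{t+1})^2\le V_{t+1}^2+3r_t$,
\[
\V_t(r_t+V_{t+1})\le\E_t[V_{t+1}^2+3r_t]-V_t^2+2\delta_t\le\E_t[V_{t+1}^2-3V_{t+1}]-(V_t^2-3V_t).
\]
The expected sum over $t<\tau$ telescopes to at most $3V_0-V_0^2\le2$.

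Next, $\Delta_t\le\E_t\Delta_{t+1}+e_t$, so
\[
\V_t(\Delta_{t+1})\le\E_t\Delta_{t+1}^2-\Delta_t^2+2e_t .
\]
Since $\E\Delta_\tau^2\le q$, the expected sum is at most $q+2\Sigma$. Combining the two bounds,
\[
\Sigma\le2\alpha+\tfrac14(q+2\Sigma)+\E\sum_{t<\tau}\gamma_t,\qquad\text{so}\qquad\Sigma\le4\alpha+\tfrac q2+2\,\E\sum_{t<\tau}\gamma_t .
\]
Finally, telescoping the hypothesis gives $U_0\le\zeta\E\sum_{t<\tau}r_t+q+\Sigma$, and the rewards from time $\tau$ on are nonnegative.
\end{proof}

\end{document}
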